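# Hidden Endogeneity in Pairwise Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimation with pairwise observations uses a regression sample through the differences $(\Delta x,\Delta y)$. This paper asks whether the regressor can be endogenous although $\Delta x$ and $\Delta u$ are exactly independent. The answer depends on the tails, and there are two sharp thresholds. If the regressor has tails lighter than $\exp(-cr^{4/3})$ for every $c$, independence of the differences forces $E(u|x)=0$ for any centred disturbance. No fixed $c$ suffices. If both variables have tails bounded by $\exp(-r\ell(r))$ with $\ell$ non-decreasing, independence of the differences forces independence exactly when $\int^\infty(\ell(r)/\log r)^2\,dr/r=\infty$. A consistent pairwise test follows, but pairing is costly. In a sub-Gaussian model, the smallest covariance between the squared regressor and the disturbance that $N$ disjoint pairs can detect is of exact order $(\log N)^{-1/2}$, against $N^{-1/2}$ in levels.

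**Keywords:** Pairwise differences, testing for endogeneity, characteristic functions, minimax testing.

**JEL:** C01, C12, C14, C20

## 1 Introduction

This paper takes up a simple question about the model

$$y_i=\beta_0+\beta_1x_i+u_i,\qquad i=1,\dots,n,\tag{1}$$

where the $(x_i,u_i)$ are independent and identically distributed. Chan and Mátyás (2024) estimate $\beta_1$ by weighted averages of the slopes $\Delta y_{ij}/\Delta x_{ij}$, where $\Delta x_{ij}=x_i-x_j$. They call this Estimation with Pairwise Observations (EwPO) and use it to build endogeneity tests without instruments. How the power of their Hausman-type test depends on the weights and on the form of the dependence is left open.

Their full-pairwise estimator with weights $|\Delta x_{ij}|$ is the Gini slope of Olkin and Yitzhaki (1992), and weights $\Delta x_{ij}^2$ give least squares. These estimators, their Hausman contrast and the associated covariance statistic are all functions of *pair averages*

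$$\binom n2^{-1}\sum_{i>j}h(\Delta x_{ij},\Delta y_{ij}).$$

The limit of a pair average depends only on the law of a single difference. There are therefore two null hypotheses to distinguish:

- the one of interest, $x_i\perp u_i$;
- the one that a pair can reveal, $\Delta x_{ij}\perp\Delta u_{ij}$. We call this *pairwise exogeneity* (PE).

The first implies the second. Our question is when the converse holds. Where it fails, there is endogeneity that no choice of weights can expose in the limit.

The closest earlier work is Raymaekers and Rousseeuw (2024). They prove the converse for symmetric joint laws whose characteristic function is analytic or has no zeros, and they report an unpublished counterexample by Székely for general laws. The $Q$-independent variables of Kagan and Székely (2016) are also related. Their joint characteristic function is the product of the marginal ones times the exponential of a polynomial, and an odd polynomial gives PE. Il'inskii (2018) describes the polynomials that can occur.

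The mere existence of counterexamples is thus not new. This paper removes the symmetry assumption, determines the tails at which counterexamples begin, and finds the statistical price of pairing.

## 2 A Motivating Example

Suppose an omitted variable $T$ drives both the variance of the regressor and the level of the disturbance:

$$x=\sqrt T\,Z,\qquad u=T-E(T)+v,$$

with $T$, $v$ and $Z\sim N(0,1)$ independent. Given two draws $T$ and $T'$, the difference $\Delta x$ is $N(0,T+T')$, while $\Delta u=T-T'+\Delta v$. If $T$ were normal, $T+T'$ and $T-T'$ would be independent. PE would then hold although $E(u|x)\ne0$.

A variance cannot be normal, so the example works only approximately. Whether it, or some other mechanism, can be made exact depends on the tails:

1. It can be made exact with regressor tails $\exp(-cr^{4/3})$. With lighter tails, no mechanism can hide a non-constant $E(u|x)$ (Proposition 1).
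2. If $u$ has all exponential moments, the boundary moves to about $\exp(-r\sqrt{\log r})$ (Proposition 2).
3. For sub-Gaussian variables the approximate version survives, and it is the hardest case for testing (Proposition 4).

## 3 Some Analytical Results

### 3.1 Notations and Definitions

Write $(x,u)$ for one draw and $(\Delta x,\Delta u)$ for the difference of two independent draws. Let

$$\phi(t)=Ee^{itu},\quad M(s,t)=Ee^{sx+tu},\quad A(s)=M(s,0),\quad B(t)=M(0,t).$$

As in Raymaekers and Rousseeuw (2024, Lemma 2), PE is equivalent to

$$|Ee^{i\tau x+itu}|=|A(i\tau)|\,|\phi(t)|\qquad\text{for all real }\tau,t.\tag{2}$$

A pair therefore keeps the modulus of the characteristic function and loses its phase.

For a positive non-decreasing function $\ell$ on $[e,\infty)$, write $x\in\mathcal T_\ell$ if $P(|x|>r)\le e^{-r\ell(r)}$ for all large $r$. Define

$$J(\ell)=\int_e^\infty\left(\frac{\ell(r)}{\log r}\right)^2\frac{dr}{r}.$$

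We consider two alternative assumptions.

**Assumption 1.** $E\exp(c|x|^{4/3})<\infty$ for every $c>0$.

**Assumption 2.** $x\in\mathcal T_\ell$ for some $\ell$ with $J(\ell)=\infty$, and $B(t)<\infty$ for every real $t$.

Assumption 1 restricts only the observed regressor. It covers bounded and Gaussian regressors. Assumption 2 allows heavier regressors, such as Poisson counts, in return for a condition on the disturbance.

### 3.2 Case 1: A Condition on the Regressor Only

**Proposition 1.**

*(a) Suppose Assumption 1 and PE hold. Let $I$ be the largest interval around $0$ on which $\phi$ has no zero. Then $E(e^{itu}|x)=\phi(t)$ for $t\in I$. Hence $E(u^k|x)=E(u^k)$ for every positive integer $k$ with $E|u|^k<\infty$. Moreover, $x\perp u$ if $\phi$ has no real zero or if the law of $u$ is determined by its moments.*

*(b) For every $c>0$ there is a law satisfying PE with $E\exp(c|x|^{4/3})<\infty$, $E\exp(c|u|)<\infty$, $\phi>0$ and $E(u)=0$, for which $E(u|x)$ is not almost surely zero.*

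*Proof.* See the Appendix.

**Remark 1.** Full independence in (a) needs some condition on $u$, even for a dummy regressor. Let $P(x=1)=\lambda\notin\{0,\frac12,1\}$ and $f(u)=(1-\cos u)/(\pi u^2)$. Give $u$ the density $f(u)(1+\lambda^2\cos2u)$ when $x=0$, and $f(u)(1+(1-\lambda)^2\cos2u)$ when $x=1$. The Fourier transforms $k_0$ of $f$ and $k_1$ of $f(u)\cos2u$ satisfy $k_0k_1=0$. Given any value of $\Delta x$, the characteristic function of $\Delta u$ is then $k_0^2+\lambda^2(1-\lambda)^2k_1^2$, so PE holds.

### 3.3 Case 2: Light-tailed Disturbances

**Proposition 2.**

*(a) Under Assumption 2, PE implies $x\perp u$.*

*(b) If $J(\ell)<\infty$, there is a law satisfying PE with $x,u\in\mathcal T_\ell$, $M$ finite everywhere and $E(u)=0$, for which $E(u|x)$ is not almost surely zero.*

*In particular, PE implies independence for all $x,u\in\mathcal T_\ell$ if and only if $J(\ell)=\infty$.*

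*Proof.* See the Appendix.

**Remark 2.** Only monotonicity is required of $\ell$. For tails $\exp(-r(\log r)^\theta)$, the criterion reads $\theta\ge1/2$. Thus a moment generating function that is finite everywhere is not enough. Proposition 1(b) shows that the condition on $B$ in Assumption 2 cannot be relaxed to finiteness on a bounded interval.

## 4 Multivariate Extension

Let $\mathbf x$ be a vector of regressors with $\Delta\mathbf x\perp\Delta u$, and impose Assumption 1 or 2 with $\|\mathbf x\|$ in place of $|x|$. For each unit vector $\mathbf a$, the pair $(\mathbf a'\mathbf x,u)$ satisfies PE and the same assumption. Hence

$$Ee^{i\tau\mathbf a'\mathbf x+itu}=\phi(t)\,Ee^{i\tau\mathbf a'\mathbf x}$$

for all $\tau$ and $\mathbf a$, with $t\in I$ or $t\in\mathbb R$ respectively. Propositions 1(a) and 2(a) therefore hold for any number of regressors, with the same thresholds.

## 5 Testing for Endogeneity

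If $u=\rho x+v$ with $v\perp x$, model (1) is an exogenous model with slope $\beta_1+\rho$, and no test can tell the two apart. The testable null is that $y-bx\perp x$ for some $b$.

### 5.1 A Consistent Covariance Test

Let $\hat\beta$ be the full-pairwise EwPO estimator with weights $|\Delta x_{ij}|$, and let $\Delta\hat u_{ij}=\Delta y_{ij}-\hat\beta\Delta x_{ij}$. We replace the product $\Delta x_{ij}\Delta\hat u_{ij}$ in the covariance test of Chan and Mátyás (2024) by a family of cosines:

$$\hat c(s,t)=\binom n2^{-1}\sum_{i>j}\cos(s\Delta x_{ij}+t\Delta\hat u_{ij}),$$

$$S_n=\iint_{\mathbb R^2}|\hat c(s,t)-\hat c(s,0)\hat c(0,t)|\,e^{-s^2-t^2}\,ds\,dt.$$

**Proposition 3.** *Let $x$ and $u$ have finite variances, with $\operatorname{Var}(x)>0$. Then $S_n=S+O_p(n^{-1/2})$ for a constant $S$, which is zero under the null. Under Assumption 1, $S>0$ whenever $E(y|x)$ is not affine. Under Assumption 2, $S>0$ whenever the null fails.*

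*Proof.* See the Appendix.

Rejecting when $S_n>n^{-1/4}$ is therefore consistent against all these alternatives.

### 5.2 How Many Pairs Are Needed?

Write $\tilde x=x-E(x)$. Consider the models (1) with $|\beta_1|\le1$, $\operatorname{Var}(x)=1$, $\operatorname{Cov}(x,u)=0$ and

$$Ee^{s\tilde x+tu}\le e^{s^2+t^2}\qquad\text{for all real }s,t.$$

Within this class we test $x\perp u$ against $|E(\tilde x^2u)|\ge\delta$. This is the moment behind the quadratic RESET test of Ramsey (1969). From data in levels, its sample analogue has error $O_p(n^{-1/2})$ uniformly over the class.

Suppose instead that we observe $(\Delta x,\Delta y)$ for $N$ disjoint pairs. Let $\mathcal R_N(\delta)$ be the infimum, over all tests, of the sum of the two worst-case error probabilities.

**Proposition 4.** *There are constants $0<c<C$ such that, as $N\to\infty$,*

$$\mathcal R_N\big(c/\sqrt{\log N}\big)\to1,\qquad\mathcal R_N\big(C/\sqrt{\log N}\big)\to0.$$

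*Proof.* See the Appendix.

### 5.3 Implications

In Propositions 1(b) and 2(b), $(\Delta x,\Delta y)$ has the same law as in the exogenous model with the same marginals. Every integrable pair average has the same expectation in the two models, although $\beta_0+\beta_1x$ is the conditional mean in only one of them.

In the sub-Gaussian class nothing is hidden in the limit. Even so, detecting a violation of size $\delta$ takes $\exp(\Theta(\delta^{-2}))$ disjoint pairs in the worst case, against $O(\delta^{-2})$ observations in levels.

This lower bound does not cover arbitrary functions of overlapping pairs, since these determine the sample up to a shift. Its proof does show that the expectation of any bounded pair average can move by as little as $\exp(-c/\delta^2)$.

## 6 Conclusion

Whether pairwise differences retain the evidence of endogeneity is decided by the tails. They retain it for regressors lighter than $\exp(-cr^{4/3})$ for every $c$ and, when the disturbance has all exponential moments, exactly for the tail classes with $J(\ell)=\infty$. Even then the evidence can be exponentially faint. A practical endogeneity test should therefore use the levels of the regressor, or at least three observations at a time.

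## Mathematical Appendix

Throughout, $s=\sigma+i\tau$, and $c,C$ are positive constants that may change from line to line. We use three classical facts, the first from Koosis (1988) and the others from Levin (1964).

**(F1)** A bounded analytic function $m\not\equiv0$ in the upper or lower half-plane, continuous up to $\mathbb R$, satisfies $\int\log|m(\xi)|(1+\xi^2)^{-1}d\xi>-\infty$. Conversely, let $\omega\ge0$ be locally Hölder with $\int\omega(\xi)(1+\xi^2)^{-1}d\xi<\infty$. Then there is an analytic function $O$ in the upper half-plane, bounded by 1 and continuous up to $\mathbb R$, with $|O|=e^{-\omega}$ on $\mathbb R$.

**(F2)** An analytic function of exponential type in a quadrant, continuous up to the edges and bounded on them, is bounded. An entire function of exponential type zero that is bounded on $\mathbb R$ is constant.

**(F3)** Let $F$ be entire with $F(0)=1$, and let $0<\eta<1$. In $|s|\le\rho$, outside finitely many discs whose radii sum to at most $4\eta\rho$,

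$$\log|F(s)|\ge-\Big(2+\log\frac{3e}{2\eta}\Big)\log\max_{|z|=2e\rho}|F(z)|.$$

Comparing zeros and using the inequality $|A(s)|\le A(\sigma)$ are standard devices in the decomposition of probability laws (Linnik and Ostrovskii, 1977).

**Lemma 1.** *Suppose $A$ is entire and PE holds. Define either $G_t(s)=E(e^{sx+itu})/\phi(t)$ for $t\in I$ or, if $B$ is entire, $G_t(s)=M(s,t)/B(t)$ for $t\in\mathbb R$. Then $G_t=Ae^{P_t}$, where $P_t$ is entire, $P_t(0)=0$ and*

$$P_t(s)=-P_{-t}(-s).\tag{3}$$

*Proof.* Analytic continuation of the square of (2) gives $G_t(s)G_{-t}(-s)=A(s)A(-s)$. So the zeros of every $G_t$ lie in one fixed discrete set. By the argument principle, the multiplicity at each point of this set is continuous in $t$, hence constant. Thus $G_t$ has the same zeros as $G_0=A$. The factorisation follows, and the displayed product identity gives (3). ∎

### Proof of Proposition 1(a)

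Use the first version of $G_t$. Fix $t\in I$ and put $c_t=-\log|\phi(t)|$. Since $|G_t(s)|\le e^{c_t}A(\sigma)$,

$$\operatorname{Re}P_t(s)\le c_t+\log A(\sigma)-\log|A(s)|,\tag{4}$$

and the right side is non-negative. Assumption 1 and Young's inequality give $\log Ee^{R|x|}=o(R^4)$. On the circle $|s|=R$, the mean of $\log|A|$ is non-negative and the mean of $\operatorname{Re}P_t$ is zero. So the mean of $|\operatorname{Re}P_t|$ is $o(R^4)$, and $P_t$ is a polynomial of degree at most three.

By (3) and (4), $|\operatorname{Re}P_t|\le c_t$ on the real axis, so the coefficients are purely imaginary. By (2), $\operatorname{Re}P_t=0$ on the imaginary axis, so the odd coefficients vanish. Hence $P_t(s)=i\gamma s^2$ with $\gamma$ real.

Suppose $\gamma\neq0$. For $\sigma>0$ take $\tau=-(c_t+1)/(2\gamma\sigma)$. Then (4) gives $|A(s)/A(\sigma)|\le e^{-1}$. As a function of $\tau$, this ratio is the characteristic function of a law with variance $(\log A)''(\sigma)$. Its squared modulus is therefore at least $1-\tau^2(\log A)''(\sigma)$. It follows that $(\log A)''(\sigma)\ge c\sigma^2$, which contradicts $\log A(\sigma)=o(\sigma^4)$.

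So $P_t=0$, which means $E[e^{i\tau x}(e^{itu}-\phi(t))]=0$ for all $\tau$. Hence $E(e^{itu}|x)=\phi(t)$. Using rational $t$ and continuity, almost every conditional law of $u$ has characteristic function $\phi$ on all of $I$. The remaining claims follow by differentiating at zero and by uniqueness. ∎

### Proof of Proposition 1(b)

We correct the example of Section 2. For $\mu\ge5$, let $T$ have density $g(T)=\kappa e^{-(T-\mu)^2/2}$ on $[3,\infty)$, so that $1/3<\kappa<1$. The same formula defines $g$ for complex $T$. Constants below do not depend on $\mu$.

Let $v=v_1+v_2$ with independent terms. Here $v_1$ has density $\frac12e^{-|u|}$, and the density of $v_2$ is proportional to the square of the Fourier transform of $e^{-t^6}$. The density of $v$ is at least $ce^{-|u|}$. The characteristic function of $v_2$,

$$b(t)\propto\int_{\mathbb R} e^{-(t/2+w)^6-(t/2-w)^6}\,dw,$$

is entire, even and positive on $\mathbb R$. It satisfies $|b(t)|\le Ce^{-c|t|^6}$ for $|\operatorname{Im}t|\le2$. With $a(\tau)=Ee^{-T\tau^2/2}$, define

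$$\Phi(\tau,t)=a(\tau)\,\frac{b(t)e^{-t^2/2}}{1+t^2}\,e^{-it\tau^2/2}.$$

We show that $\Phi$ is a characteristic function for large $\mu$.

Since $e^{-t^2/2}g(T-it)=g(T)e^{it(T-\mu)}$, Cauchy's theorem gives

$$a(\tau)e^{-t^2/2-it\tau^2/2}=\Big(\int_3^\infty-\int_3^{3+it}\Big)e^{-T\tau^2/2}g(T)e^{it(T-\mu)}\,dT.$$

For $\operatorname{Re}T>0$, $e^{-T\tau^2/2}$ is the Fourier transform of $n_T(x)=(2\pi T)^{-1/2}e^{-x^2/(2T)}$. So $\Phi$ is the transform of $F_0-F_1$. Here $F_0$ is the density of $(\sqrt TZ,\,T-\mu+v)$, and $F_1$ is the convolution in $u$ of $\frac12e^{-|u|}$ with

$$r(x,u)=\frac1{2\pi}\int_{\mathbb R}e^{-itu}b(t)\int_3^{3+it}n_T(x)\,e^{-t^2/2}g(T-it)\,dT\,dt.$$

The inner integral is analytic for $|\operatorname{Im}t|<3$. If $|\operatorname{Im}t|\le2$ and $T$ lies on the segment from $3$ to $3+it$, then $\operatorname{Re}T\ge1$, $\operatorname{Re}(T-it)\le5$ and $|\operatorname{Im}(T-it)|\le|\operatorname{Re}t|$. The inner integral is then bounded by

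$$C|t|\exp\Big(-\frac{(\mu-5)^2}2-\frac{x^2}{2(3+|t|)^2}\Big).$$

Move the outer contour to $\operatorname{Im}t=-2\operatorname{sgn}u$, and split it according to whether $3+|t|$ exceeds $|x|^{1/4}$. This gives $|r|\le C\exp(-(\mu-5)^2/2-c|x|^{3/2}-2|u|)$. Hence

$$|F_1(x,u)|\le C\exp\big(-(\mu-5)^2/2-c|x|^{3/2}-|u|\big).$$

On the other hand, restricting $T-\mu$ to $[|x|^{2/3},|x|^{2/3}+1]$ gives

$$F_0(x,u)\ge c\mu^{-1/2}\exp\big(-2|x|^{4/3}-|u|\big).$$

The function $F_0-F_1$ is real because $\Phi(-\tau,-t)=\overline{\Phi(\tau,t)}$. It is positive for large $\mu$, and it integrates to $\Phi(0,0)=1$.

The resulting law satisfies (2), and $\phi>0$. Also $E(ue^{i\tau x})=-\tau^2a(\tau)/2$, so $E(u)=0$ but $E(u|x)\not\equiv0$. The law of $x$ is that of $\sqrt TZ$, and $|\sqrt TZ|^{4/3}\le(T^2+2Z^2)/3$. Thus $E\exp(|x|^{4/3}/2)<\infty$. Since $\phi$ is analytic for $|\operatorname{Im}t|<1$, also $E\exp(|u|/2)<\infty$. Rescaling $x$ and $u$ gives any $c$. ∎

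### Proof of Proposition 2(a)

Put $k(v)=\ell(e^v)$, so that $J(\ell)=\int_1^\infty k(v)^2v^{-2}dv$. Divergence forces $\ell\to\infty$, so $A$ is entire. Let

$$\Theta(\rho)=1+\rho+\log Ee^{2\rho|x|},\qquad\rho\ge0.$$

Call an entire function $Q$ *admissible* if for every $\eta>0$ there is a constant $C_\eta$ with

$$|Q(s)|\le C_\eta\,\Theta(|\sigma|+C_\eta)\,e^{\eta|\tau|}.$$

We use the second version of $G_t$.

**Step 1: each $P_t$ is admissible.** By the Jensen and Cauchy–Schwarz inequalities, $|\log A(\sigma)|$ and $|\log G_t(\sigma)|$ are at most $C\Theta(|\sigma|)$. Fix $\sigma$ and $w>0$, and put $L=C\Theta(|\sigma|+w)$. In the strip $|\operatorname{Re}z-\sigma|<w$,

$$|\operatorname{Re}P_t|\le(L-\log|A|)+(L-\log|G_t|),$$

because both brackets are non-negative. The right side is superharmonic. Its greatest harmonic minorant $U$ satisfies $U\ge|\operatorname{Re}P_t|$ and $U(\sigma)\le4L$.

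Harnack's inequality in the strip gives $U(\sigma+i\tau)\le4Le^{\pi|\tau|/(2w)}$. The gradient bound for the non-negative harmonic functions $U\pm\operatorname{Re}P_t$ gives $|P_t'|\le2U/w$ on the central line. Integrating from $\sigma$ yields $|P_t(\sigma+i\tau)|\le8Le^{\pi|\tau|/(2w)}$. Take $w=\pi/(2\eta)$.

**Step 2: an admissible $Q$ that is bounded on $\mathbb R$ is constant.** We use the logarithmic integral as in the Denjoy–Carleman theorem. Fix $\eta>0$ and put $g(s)=Q(s)e^{i\eta s}(1+s)^{-2}$ in the closed first quadrant. Let $\Gamma_a$ be the path from $a+i\infty$ down to $a$ and then along the real axis to $+\infty$. The function

$$m(\xi)=\int_{\Gamma_0}g(s)e^{-s\xi}\,ds$$

is bounded and continuous in the closed fourth quadrant, and analytic inside. For $\xi>0$, admissibility lets us replace $\Gamma_0$ by $\Gamma_a$ for any $a>0$. Hence

$$|m(\xi)|\le C\,\Theta(a+C_\eta)\,e^{-a\xi}.$$

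For large $r$ and $2\rho+1\le\ell(r)$, the tail bound gives $Ee^{2\rho|x|}\le e^{2\rho r}+2\rho$. Thus $\Theta(\rho)\le Cre^\rho$. Taking $r=e^v$ and $a=k(v)/3$, we get for all $v\ge v_0$

$$\log|m(\xi)|\le C+v-(\xi-1)k(v)/3.$$

So $C-\log|m(\xi)|\ge v$ whenever $\xi\ge\xi_v:=\max\{2,12v/k(v)\}$. Enlarge $C$ so that $|m|\le e^C$. Then

$$\int_2^\infty\frac{C-\log|m(\xi)|}{\xi^3}\,d\xi\ge\int_{v_0}^\infty\frac{dv}{2\xi_v^2}.$$

The last integral diverges. If $k(v)<6v$ for all large $v$, this is the condition $J(\ell)=\infty$. Otherwise $\xi_w\le4$ for $w\in[v,2v]$, for arbitrarily large $v$. By (F1), applied in the variable $\xi^2$, we conclude that $m\equiv0$.

For $z$ in the open first quadrant, choose $a>\operatorname{Re}z$. Then

$$0=\int_0^\infty m(\xi)e^{z\xi}\,d\xi=\int_{\Gamma_a}\frac{g(s)}{s-z}\,ds.$$

Cauchy's formula in the half-strip between $\Gamma_0$ and $\Gamma_a$ now gives $2\pi i\,g(z)=\int_{\Gamma_0}g(s)(s-z)^{-1}ds$. The same argument applies to $Q(-s)$ and $\overline{Q(\pm\bar s)}$. So, off the axes,

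$$|Q(z)|\le\frac{C(1+|z|)^2e^{\eta|z|}}{\min(|\operatorname{Re}z|,|\operatorname{Im}z|)}.$$

Averaging the subharmonic function $\log|Q|$ over unit discs removes the denominator. Since $\eta$ is arbitrary, $Q$ has exponential type zero, and (F2) applies.

**Step 3: conclusion.** Fix a real $d$. For integers $j$, put

$$Q_j=P_{(j+1)d}-2P_{jd}+P_{(j-1)d}.$$

Since $\log M(\sigma,t)$ is convex in $t$, each $Q_j$ is bounded below on $\mathbb R$. By (3), $Q_j(\sigma)=-Q_{-j}(-\sigma)$, so it is also bounded above. Steps 1 and 2 give $Q_j\equiv Q_j(0)=0$. Hence $P_{jd}=jP_d$.

The inequality $|G_{jd}(s)|\le G_{jd}(\sigma)$ now reads

$$|A(s)|\exp\{j(\operatorname{Re}P_d(s)-P_d(\sigma))\}\le A(\sigma)\qquad\text{for all }j\in\mathbb Z.$$

So the harmonic function $\operatorname{Re}P_d$ does not depend on $\tau$, and $P_d(s)=\gamma s$. But (3) and $P_{-d}=-P_d$ show that $P_d$ is even. Thus $P_d=0$ for every $d$, and $M(s,t)=A(s)B(t)$. ∎

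### Proof of Proposition 2(b)

We construct a moment generating function of the form

$$M(s,t)=\exp\{K(s)+K(t)+\varepsilon\,q(s)p(t)\},\tag{5}$$

with $K$ and $q$ even, $p$ odd and $q(0)=0$. The interaction term then cancels from $M(s,t)M(-s,-t)$, which gives PE. The work lies in making (5) the transform of a positive density.

**Step 1: the marginal law.** With $k(v)=\ell(e^v)$, convergence of $J(\ell)$ and monotonicity give $k(v)=o(\sqrt v)$. For $\xi\ge0$ define

$$\Lambda_0(\xi)=\sup_{v\ge1}\big(k(v)\xi-v/2\big)^+,\qquad\Lambda(\xi)=\Lambda_0(\xi)+3\xi+\xi^{3/2}.$$

These functions are finite, convex and non-decreasing. If $k(v)\xi>v/2$, then $4k(w)\xi>w$ for $w\in[v,2v]$. Therefore

$$\Lambda_0(\xi)\le2\int_1^\infty k(w)\,\xi\,\mathbf 1\{4k(w)\xi>w\}\,\frac{dw}w.$$

By Fubini's theorem, $\int_0^\infty\Lambda_0(\xi)\xi^{-3}d\xi\le8J(\ell)$. Hence

$$\int_1^\infty\Lambda(\xi)\,\xi^{-3}\,d\xi<\infty.\tag{6}$$

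Put

$$h(\sigma)=\max_{\xi\ge0}\big(|\sigma|\xi-\Lambda(\xi)\big),\qquad K(s)=\frac{s^2}2+\int_{\mathbb R}(e^{s\xi}-1)e^{-\Lambda(|\xi|)}\,d\xi.$$

Then $e^K$ is the moment generating function of a standard normal plus an independent symmetric compound Poisson variable. This law has a continuous positive density $f$.

By construction $h(k(v)+3)\le v/2$. So at $\sigma=\ell(r)+2$, for large $r$,

$$K(\sigma)\le\sigma^2/2+2e^{h(\sigma+1)}\le\sigma^2/2+2\sqrt r\le r.$$

Chernoff's inequality shows that the law belongs to $\mathcal T_\ell$.

**Step 2: a lower bound for $f$.** Write $H=e^{h(\sigma)}$, and note that $H\ge ce^{2|\sigma|}$. Let

$$D=D(\sigma,\tau)=K(\sigma)-\operatorname{Re}K(s)=\frac{\tau^2}2+\int_{\mathbb R}(1-\cos\tau\xi)\,e^{\sigma\xi-\Lambda(|\xi|)}\,d\xi.$$

By symmetry take $\sigma\ge0$, and let $\xi_*$ attain $h(\sigma)$. On $[\xi_*-1,\xi_*]$ the exponential is at least $cHe^{-\sigma}\ge cH^{1/2}$. The integral of $1-\cos\tau\xi$ over any unit interval is at least $c\min(\tau^2,1)$. Thus

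$$D\ge\tau^2/2+cH^{1/2}\min(\tau^2,1).\tag{7}$$

We claim that for every real $\sigma$, with $x=K'(\sigma)$,

$$e^{K(\sigma)-\sigma x}\int_{\mathbb R}e^{-D/2}\,d\tau\le Cf(x).\tag{8}$$

By continuity it suffices to consider $|\sigma|\to\infty$. Let $V=K''(\sigma)$ and $Y=(|\sigma|+1)^2$. For $|\xi|\ge Y$ we have $e^{\sigma\xi-\Lambda(|\xi|)}\le e^{-|\xi|}$. Together with (7), this gives

$$cH^{1/2}\le V\le CY^3H,\qquad\int|\xi|^3e^{\sigma\xi-\Lambda(|\xi|)}d\xi\le13YV.$$

Taylor's formula then yields

$$|K(s)-K(\sigma)-i\tau x+V\tau^2/2|\le13YV|\tau|^3/6.$$

So $D\ge V\tau^2/3$ for $|\tau|\le1/(13Y)$. By (7), the remaining $\tau$ contribute at most $C\exp(-cH^{1/2}/Y^2)=o(V^{-1/2})$ to $\int e^{-D/2}d\tau$. The whole integral is therefore $O(V^{-1/2})$.

Since $Y/\sqrt V\to0$, Fourier inversion and dominated convergence in the variable $\tau\sqrt V$ also give

$$f(x)e^{\sigma x-K(\sigma)}=\frac1{2\pi}\int e^{K(s)-K(\sigma)-i\tau x}\,d\tau\sim(2\pi V)^{-1/2}.$$

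This proves (8).

**Step 3: the functions $p$ and $q$.** By (6), fact (F1) supplies $O$ for $\omega(\xi)=\Lambda(\sqrt{|\xi|})$. In the first quadrant put

$$\chi(\xi)=\theta e^{-a\xi}(\xi+i)^{-3}O(\xi^2).$$

By uniqueness of Laplace transforms, we can choose $a\ge0$ and $|\theta|=1$ so that $\int_0^\infty\xi\chi(\xi)d\xi>0$. Define

$$p(s)=\int_0^\infty\sinh(s\xi/4)\operatorname{Re}\chi(\xi)\,d\xi,\qquad q(s)=\int_0^\infty\big(\cosh(s\xi/4)-1\big)\operatorname{Re}\chi(\xi)\,d\xi.$$

Both are entire and real on $\mathbb R$, and $p'(0)>0$. Also $q\not\equiv0$, by the Riemann–Lebesgue lemma and uniqueness of the cosine transform.

For real $\sigma$, the function $e^{\sigma\xi/4}O(\xi^2)$ is bounded on both edges of the quadrant, hence inside by (F2). We may therefore rotate the path in $\int_0^\infty e^{\sigma\xi/4}\chi(\xi)d\xi$ to the imaginary axis. There the integral is at most $\int_0^\infty(1+w)^{-3}dw$ in modulus. So $p$ and $q$ are bounded on $\mathbb R$.

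Next, $|\sigma|\xi/4-\Lambda(\xi)\le h(\sigma)/4$. Hence $|p(s)-p(\sigma)|$ and $|q(s)-q(\sigma)|$ are at most $CH^{1/4}\min(|\tau|,1)$. With (7), this gives

$$|p(s)|^2+|q(s)|^2\le C_0\big(1+D(\sigma,\tau)\big).\tag{9}$$

**Step 4: positivity.** Write $t=\sigma'+i\tau'$ and $D'=D(\sigma',\tau')$. For $0<\varepsilon\le1/C_0$, inequality (9) gives

$$|e^{\varepsilon q(s)p(t)}-1|\le\varepsilon C_0\,e^{|q(s)p(t)|/C_0}\le C\varepsilon\,e^{(D+D')/2}.$$

Let $F(x,u)$ be the inverse Fourier transform of $M(i\tau,i\tau')$, which is real. Since $K''\ge1$, we can solve $K'(\sigma)=x$ and $K'(\sigma')=u$. Move the two contours to these abscissae, as the Gaussian term in (7) permits. By (8),

$$|F(x,u)-f(x)f(u)|\le C\varepsilon f(x)f(u).$$

For small $\varepsilon$, $F$ is thus a probability density with moment generating function (5), and both its marginals are $f$. Finally, $E(ue^{sx})=\varepsilon p'(0)q(s)e^{K(s)}$ vanishes at zero but not identically. ∎

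### Proof of Proposition 3

A pair average with an even, square-integrable kernel $h$ has variance at most $2\operatorname{Var}(h)/n$ (Hoeffding, 1948). So $\hat\beta=b+O_p(n^{-1/2})$, where $b=E[\operatorname{sgn}(\Delta x)\Delta y]/E|\Delta x|$ and $\operatorname{sgn}0=0$. Replacing $\hat\beta$ by $b$ changes $\hat c(s,t)$ by at most $|t|\,O_p(n^{-1/2})$, uniformly in $(s,t)$.

Applying the variance bound at each $(s,t)$ and integrating gives $S_n=S+O_p(n^{-1/2})$, where $S$ is the population version. It vanishes exactly when $(x,y-bx)$ satisfies PE. Under the null, $b$ is the slope that makes $y-bx$ independent of $x$, so $S=0$. The other claims follow from Propositions 1(a) and 2(a), applied to $(x,y-bx)$. ∎

### Proof of Proposition 4

The upper bound rests on a stability lemma. The idea of working in a complex disc of radius of order $\sqrt{\log N}$ comes from Sapogov's (1951) stability version of Cramér's theorem.

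**Lemma 2.** *There is a constant $C_*$ with the following property. Let $x$ and $u$ be centred, with $|M(s,t)|\le e^{9(|s|^2+|t|^2)}$ on $\mathbb C^2$. Put $\mathcal A(s)=A(s)A(-s)$ and $\mathcal B(t)=B(t)B(-t)$. If $R\ge1$ and*

$$|M(s,t)M(-s,-t)-\mathcal A(s)\mathcal B(t)|\le e^{-C_*R^2}\qquad\text{for }|s|,|t|\le R,$$

*then $|E(x^2u)|\le C_*/R$.*

*Proof.* Apply (F3) to $\mathcal A$ with $\rho_j=2^{-j}R$ and $\eta=4^{-j}/400$, for $j=0,1,\dots$. Stop when $|\mathcal A|\ge1/2$ on $|s|\le\rho_j$. At stage $j$, keep the closed exceptional discs that meet the annulus $\rho_j/2\le|s|\le\rho_j$. Their radii sum to at most $\rho_j^3/(100R^2)$. Let $\mathcal E$ be the union of all discs kept. Since $(1+j)4^{-j}$ is bounded,

$$|\mathcal A(s)|\ge e^{-C_1R^2}\qquad\text{for }|s|\le R,\ s\notin\mathcal E.$$

The $j$th annulus meets discs of at most three stages, with total diameter at most $0.07\rho_j$. So it contains a circle centred at zero that avoids $\mathcal E$. Let $R_1$ be the radius of such a circle for $j=0$. Each component of $\mathcal E$ involves at most four stages. Since $|(s^{-2})'|\le C\rho_j^{-3}$ on discs of stage $j$, the oscillation of $s^{-2}$ on any component is at most $C/R^2$.

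Construct $\mathcal E'$ from $\mathcal B$ in the same way. Let $\Omega$ be the component of $\{|t|<R\}\setminus\mathcal E'$ containing zero. Its boundary consists of finitely many circular arcs, and

$$\int_{\partial\Omega}\frac{|dt|}{|t|^2}\le\frac{2\pi}R+C\sum_j\frac{\rho_j}{R^2}\le\frac CR.\tag{10}$$

Take $C_*\ge2C_1+1$. For $t\in\Omega$, $|s|\le R$ and $s\notin\mathcal E$, we have $|M(s,t)M(-s,-t)|\ge\frac12e^{-2C_1R^2}$. Hence $|\log|M(s,t)||\le CR^2$ there.

The zeros $s_k(t)$ of $M(\cdot,t)$ in $|s|<R_1$ therefore lie in $\mathcal E$. By Hurwitz's theorem, their number in each component is constant on $\Omega$. By Jensen's formula at $t=0$, there are at most $CR^2$ in all. It follows that

$$\Big|\sum_ks_k(t)^{-2}-\sum_ks_k(0)^{-2}\Big|\le C.$$

Let $g(t)=\partial_s^2\log M(s,t)|_{s=0}$. This is analytic near $\overline\Omega$, where $B$ has no zero. The Poisson–Jensen formula gives

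$$g(t)=\frac2{\pi R_1^2}\int_0^{2\pi}e^{-2i\theta}\log|M(R_1e^{i\theta},t)|\,d\theta+\sum_k\frac{\overline{s_k(t)}^{\,2}}{R_1^4}-\sum_ks_k(t)^{-2}.$$

The first two terms are bounded by a constant, so $|g(t)-g(0)|\le C$ on $\overline\Omega$. Cauchy's formula and (10) give $|g'(0)|\le C/R$. Finally, $g'(0)=E(x^2u)$. ∎

**Upper bound.** Let $\psi(s,t)=Ee^{s\Delta x+t\Delta y}$, and let $\hat\psi$ be its empirical version from the $N$ pairs. Put $R=c_0\sqrt{\log N}$ and

$$\mathcal D(\psi)=\min_{-1\le b\le1}\ \max_{|s|,|t|\le R}|\psi(s-bt,t)-\psi(s,0)\psi(-bt,t)|,$$

with $s$ and $t$ complex. Reject when $\mathcal D(\hat\psi)>N^{-1/4}$.

For $|s|,|t|\le4R$ we have $|\psi|\le e^{CR^2}$ and $E|\hat\psi-\psi|\le N^{-1/2}e^{CR^2}$. By Cauchy's formula,

$$E\max_{|s|,|t|\le2R}|\hat\psi-\psi|\le4N^{-1/2}e^{CR^2}.$$

For small $c_0$, it follows that $|\mathcal D(\hat\psi)-\mathcal D(\psi)|\le N^{-1/4}$ with probability tending to one, uniformly over the class. Under the null, $\mathcal D(\psi)=0$. It remains to show that $\mathcal D(\psi)\le2N^{-1/4}$ forces $|E(\tilde x^2u)|\le C/R$.

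Let $b$ attain the minimum. The coefficient of $st$ in the function being maximised is $2(\beta_1-b)$. Cauchy's inequality gives $|\beta_1-b|\le N^{-1/4}$ once $R\ge1$. For small $c_0$ and large $N$, we have $2N^{-1/4}\le e^{-C_*R^2}$. Lemma 2 then applies to $(\tilde x,\,u+(\beta_1-b)\tilde x)$ and gives

$$|E(\tilde x^2u)+(\beta_1-b)E(\tilde x^3)|\le C_*/R.$$

Since $E(\tilde x^3)$ is bounded over the class, the claim follows.

**Lower bound.** Let $\zeta$ and $Z$ be independent standard normals, and put $\zeta_d=\zeta\,\mathbf 1\{|\zeta|\le1/d\}$. Take $\beta_0=\beta_1=0$ and $x=\sqrt{1+d\zeta_d}\,Z$. Under the alternative let $u=\zeta_d$. Under the null let $u$ be an independent copy of $\zeta_d$. Both laws belong to the class. Under the alternative, $E(x^2u)=dE(\zeta_d^2)\ge d/2$ for small $d$.

Given the $\zeta$'s of the two observations, $\Delta x$ is $N(0,\,2+d(\zeta_d+\zeta_d'))$. Remove all truncations and replace this variance by its positive part. The two laws of $(\Delta x,\Delta u)$ then coincide, because $\zeta+\zeta'\perp\zeta-\zeta'$. So the total variation distance between the original pair laws is at most

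$$6P(|\zeta|>1/d)\le6e^{-1/(2d^2)}.$$

With $d=1/(2\sqrt{\log N})$, the distance between the two samples of $N$ pairs is at most $6/N$. Hence $\mathcal R_N(d/2)\ge1-6/N$. ∎
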